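\documentclass[3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{Ex}{Example}

\newcommand{\F}{\mathscr{F}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dl}{\,\mathrm{d}\lambda}
\newcommand{\nm}[1]{\|#1\|_1}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Bayesian adaptation in the $L^1$-metric under entropy conditions alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the estimation of a density, with respect to an atomless measure, from independent observations. Given countably many nested scales of totally bounded classes, we construct one prior, free of the sample size, whose posterior contracts in $L^1$ over every class at the rate determined by its local $L^1$-entropy. No logarithmic factor is lost and nothing is assumed about Kullback--Leibler divergences, brackets or likelihood ratios. Bayesian adaptation over such scales is therefore possible whenever the minimax rates are the entropy rates. This is an existence theorem: the prior is artificial and charges densities that vanish on small sets and need not belong to the classes.
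\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:1}

A prior is adaptive if its posterior contracts at the minimax rate over each class of a given scale, although the prior depends neither on the class containing the truth nor on the sample size. The survey of \citet{S2015} describes many such priors, each designed for particular smoothness classes and most of them losing a logarithmic factor. It also recalls that an adaptive posterior yields an adaptive point estimator. We are concerned with the opposite direction: for which scales does an adaptive prior exist at all?

For point estimators there is a classical general theory. If the entropy of a class of densities at resolution $\epsilon_n$ is at most $n\epsilon_n^2$, then a suitable estimator attains the rate $\epsilon_n$, see \citet{LC1973}, \citet{B1983} and, for the $L^1$-metric, \citet{Y1985}. A local version of the entropy suffices, and a single estimator can serve countably many classes \citep{B2006}. No other property of the densities is needed. The resulting rate is minimax for the usual smoothness classes on bounded domains, cf.\ \citet{YB1999}.

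To our knowledge, this theory has no counterpart for posterior distributions. The closest results are of three kinds.
\begin{itemize}
\item[(a)] \emph{Priors on nets.} The theorems of \citet{GGV2000} and \citet{SW2001}, like that of \citet{Sch1965}, require prior mass on Kullback--Leibler neighborhoods of the truth. To secure it, \citet[Section~3]{GGV2000} replace metric entropy with Hellinger bracketing entropy. Adaptive versions, with model weights depending on $n$, are due to \citet{GLV2003} and \citet{LV2007}. The non-asymptotic bounds of \citet{B2015}, the generic construction of \citet{HRS2015} and the remote contiguity approach of \citet{K2021} also need some control of likelihood ratios. \citet{R2018} shows that discrete priors are nearly optimal for arbitrary models, but the criterion is the cumulative Kullback--Leibler loss of prediction.
\item[(b)] \emph{Priors for particular scales.} Exact adaptive rates are obtained by \citet{HRS2015} and \citet{GZ2016} for H\"older, Sobolev or Besov classes, using the structure of a basis.
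\item[(c)] \emph{Substitutes for the posterior.} \citet{BB2020} and \citet{Ba2024} dispense with Kullback--Leibler conditions by replacing the likelihood with a criterion built from robust tests. The resulting random measure is no longer given by Bayes' formula.
\end{itemize}

The conditions in (a) are a real restriction. A class with small $L^1$-entropy may have infinite bracketing entropy, and its minimax Hellinger rate may be slower than its $L^1$-rate by a power of $n$. It may even be that no prior has the whole class in its Kullback--Leibler support. Examples are given in Section~\ref{sec:2}.

We prove that, in the $L^1$-metric, none of these phenomena is an obstacle. If the dominating measure is atomless, the ordinary posterior of one fixed prior attains the local entropy rate simultaneously over countably many nested scales of totally bounded classes. The bound is non-asymptotic, has universal constants and extends down to the parametric rate. The prior is not required to be supported on the union of the classes, and in this respect our problem differs from the formulation in Definition~2 of \citet{S2015}.

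Let $\lambda$ be an atomless $\sigma$-finite measure on a sample space $\X$, for instance Lebesgue measure on $\mathbb{R}^d$. The sample $X^{(n)}=(X_1,\ldots,X_n)$ consists of independent draws from $P_0$, which has density $f_0$ with respect to $\lambda$, and $\E_0^n$ denotes the corresponding expectation. For a prior $\Pi$ on densities, the posterior and the Bayes' estimator are
\[
\Pi(\mathrm{d}f\mid X^{(n)})=\frac{\prod_{i=1}^nf(X_i)\,\Pi(\mathrm{d}f)}{\int\prod_{i=1}^nf(X_i)\,\Pi(\mathrm{d}f)},
\qquad \hat f_n=\int f\,\Pi(\mathrm{d}f\mid X^{(n)}).
\]
If the denominator vanishes, the posterior may be defined arbitrarily. We write $d(f,\F)=\inf_{g\in\F}\nm{f-g}$ and $g[A]=\int_Ag\dl$. The closed $L^1$-ball with center $g$ and radius $r$ is $\mathbb{B}(g,r)$. The sign $\lesssim$ denotes inequality up to a universal constant.

\begin{definition}
The local entropy $H(\epsilon,\F)$ of a class $\F$ of densities is the supremum of $\log|V|$ over all $r\geq\epsilon$, all $g\in L^1(\lambda)$ and all finite sets $V\subseteq\F\cap\mathbb{B}(g,2r)$ whose points are at mutual $L^1$-distances greater than $r$.
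\end{definition}

The local entropy is non-increasing in $\epsilon$ and is at most the logarithm of the $\epsilon$-packing number. A maximal separated set is a net. Halving the radius $j$ times therefore gives, for $r\geq\epsilon$ and $j\geq1$,
\begin{equation}\label{eq:net}
\F\cap\mathbb{B}(g,2^jr)\ \text{contains an $r$-net of itself with at most $e^{jH(\epsilon,\F)}$ points.}
\end{equation}

Section~\ref{sec:2} contains the main theorem, three examples and the steps of the construction. Section~\ref{sec:3} discusses the limits of the result. Proofs are deferred to the appendices.

\section{Bayesian adaptation by elimination}\label{sec:2}

A \emph{scale} is a family $\{\F_\beta,\ \beta\in B\}$ of non-empty classes of densities, with $B\subseteq\mathbb{R}$, such that $\F_{\beta'}\subseteq\F_\beta$ for $\beta'>\beta$. A single class is a special case. We consider countably many scales $\{\F_{i,\beta},\ \beta\in B_i\}$, $i\geq1$, with weights $\Delta_i\geq0$ such that $\sum_ie^{-\Delta_i}\leq1$.

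\begin{theorem}\label{th:main}
Let $\lambda$ be atomless. Let scales and weights as above be given, together with any sequence $(\K_n)$ of totally bounded sets of densities. There exists a countably supported prior $\Pi$ with the following property. For every $n\geq1$, every $f_0\in\K_n$ and all $i$, $\beta\in B_i$ and $\epsilon>0$ such that
\begin{equation}\label{eq:ent}
H(\epsilon,\F_{i,\beta})+\Delta_i\leq n\epsilon^2,
\end{equation}
we have
\begin{equation}\label{eq:main}
\E_0^n\big[\Pi\big(f:\ \nm{f-f_0}>C\{d(f_0,\F_{i,\beta})+\epsilon\}\mid X^{(n)}\big)\big]\leq Ce^{-\sqrt n\,\epsilon/4},
\end{equation}
where $C$ is a universal constant.
\end{theorem}

The sets $\K_n$ do not enter the bound and may grow as fast as desired. They only specify which densities the guarantee has to cover, inside or outside the classes. Condition \eqref{eq:ent} is preserved when $\epsilon$ increases. Integrating \eqref{eq:main} and using Jensen's inequality, we thus get, under the same conditions,
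\begin{equation}\label{eq:risk}
\E_0^n[\nm{\hat f_n-f_0}^2]\leq\E_0^n\int\nm{f-f_0}^2\,\Pi(\mathrm{d}f\mid X^{(n)})\lesssim d^2(f_0,\F_{i,\beta})+\epsilon^2+\frac1n.
\end{equation}

\begin{corollary}\label{cor}
Let $\lambda$ be atomless and let every $\F_{i,\beta}$ be totally bounded. There exists one prior $\Pi$ such that, for all $i$, $\beta\in B_i$ and every sequence $\epsilon_n\geq n^{-1/2}$ with $H(\epsilon_n,\F_{i,\beta})=O(n\epsilon_n^2)$,
\[
\sup_{f_0\in\F_{i,\beta}}\E_0^n[\Pi(f:\ \nm{f-f_0}>M_n\epsilon_n\mid X^{(n)})]\to0
\quad\text{and}\quad
\sup_{f_0\in\F_{i,\beta}}\E_0^n[\nm{\hat f_n-f_0}^2]=O(\epsilon_n^2).
\]
Here $M_n$ is any sequence tending to infinity or, if $n\epsilon_n^2\to\infty$, a sufficiently large constant.
\end{corollary}

To see this, take $\Delta_i=2\log(2i)$ and $\K_n=\bigcup_{i\leq n}\F_{i,\beta_{i,n}}$, with $\beta_{i,n}\in B_i$ chosen so that every $\beta\in B_i$ satisfies $\beta\geq\beta_{i,n}$ for large $n$. Then apply \eqref{eq:main} and \eqref{eq:risk} with $\epsilon$ a large multiple of $\epsilon_n$.

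\begin{Ex}[Linear sieves]
Let the $i$th scale consist of the single class $\F_i$ of all densities in a linear space of dimension $N_i$. A volume comparison gives $H(\epsilon,\F_i)\leq N_i\log9$. Hence, for all $n$ and $f_0\in\K_n$,
\[
\E_0^n\int\nm{f-f_0}^2\,\Pi(\mathrm{d}f\mid X^{(n)})\lesssim\inf_i\Big\{d^2(f_0,\F_i)+\frac{N_i+\Delta_i}{n}\Big\}.
\]
The list may contain all the regular histograms, polygons and Bernstein polynomials considered by \citet{S2015}, with $\Delta_i\lesssim N_i$. The posterior then balances the best $L^1$-approximation error against $(N_i/n)^{1/2}$. There is no factor $\log n$, and no positivity condition on $f_0$.
\end{Ex}

\begin{Ex}[Smooth densities with zeros and spikes]
For integers $r,L\geq1$ and $0<\beta<r$, consider the densities on $[0,1]$ whose $L^1$-modulus of smoothness of order $r$ satisfies $\omega_r(f,t)_1\leq Lt^\beta$ for $t\leq1$. Each pair $(r,L)$ defines a scale. Every ball of densities in the H\"older space of order $\beta$, or in a Besov space $B^\beta_{p,q}$ with $p\geq1$, is contained in such a class with the same $\beta$. The classes are bounded in $B^\beta_{1,\infty}$, so their $L^1$-entropy is $O(\epsilon^{-1/\beta})$, see \citet[Section~3.3]{ET1996}. By Corollary~\ref{cor}, one prior attains the minimax rate $n^{-\beta/(2\beta+1)}$ over all of them, for every $\beta>0$.

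For $\beta<1$ these classes allow arbitrarily high spikes at any location, so their bracketing entropy is infinite. Moreover, already for H\"older densities that may vanish, the minimax Hellinger rate is no better than $n^{-\beta/(2\beta+2)}$, cf.\ \citet{B1986}. The $L^1$-rate therefore cannot be deduced from Hellinger contraction, whatever the prior.
\end{Ex}

\begin{Ex}[A class outside every Kullback--Leibler support]
Take disjoint intervals $I_1,I_2,\ldots$ in $[0,1]$ and cut $I_j$ into $2^{2^j}$ equal cells. Let $\F$ consist of the densities that, for each $j$, spread mass $2^{-j}$ uniformly over one cell of $I_j$. The first $j$ cells determine the density within $2^{1-j}$, so the entropy is $O(1/\epsilon)$. Corollary~\ref{cor} gives uniform contraction at rate at least $n^{-1/3}$.

Now let $\Pi$ be any prior and $\bar f$ its mean. In each $I_j$ choose a cell of $\bar f$-mass at most $2^{-2^j}$. The corresponding $f_0\in\F$ has $\mathrm{KL}(f_0;\bar f)\geq\sum_j2^{-j}(2^j-j)\log2=\infty$. If the set $\{f:\mathrm{KL}(f_0;f)\leq t\}$ had prior mass $\pi>0$, convexity would give $\mathrm{KL}(f_0;\bar f)\leq t-\log\pi$. Thus $\mathrm{KL}(f_0;f)=\infty$ for $\Pi$-almost every $f$.
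\end{Ex}

\medskip

We turn to the construction. The prior is supported on a sequence of densities $p_1,p_2,\ldots$, where $p_t$ vanishes on a set $S_t$. The weights decrease so fast that the posterior concentrates on the first $p_t$ for which $S_t$ contains no observation. The values of $p_t$ outside $S_t$ then have no influence on the selection and can be chosen freely. The task is to order the sets so that the first one missed by the sample has small probability and yet identifies a good estimate of $f_0$. Selecting the first hypothesis compatible with the data goes back to \citet{G1967}. Densities with finely scattered zeros were used by \citet{BSW1999} to make a posterior inconsistent.

Replacing $\lambda$ with an equivalent probability measure changes neither distances nor posteriors, so from now on $\lambda(\X)=1$. We first work in an auxiliary experiment in which each $X_i$ carries a \emph{label} $U_i=(U_{i,0},U_{i,1},\ldots)$ of independent uniform variables on $[0,1]$, independent of everything else. Let $\mu_0$ be the law of $Z_i=(X_i,U_i)$. We also fix an integer $k\geq2$, to be thought of as $\sqrt n$. In the end, the labels will be simulated by the fine structure of $X_i$, and $k$ will be chosen by the posterior itself.

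\begin{definition}
An \emph{item} is a pair $(S,o)$, where $S$ is a finite union of measurable rectangles in the range of $Z_1$ and $o$ is an output. The set $S$ is \emph{missed} if it contains none of $Z_1,\ldots,Z_n$. A \emph{rule} is a finite list of items whose last set is empty. It returns the first item whose set is missed. A collection of items has \emph{cost} at most $\kappa$ if their sets can be written as $S=S'\cup S''$ in such a way that $\mu_0(S'')\leq\kappa$ for every $f_0$ and the pairs $(S',o)$ take at most $\exp(k^2\kappa)$ values.
\end{definition}

When $n$ is close to $k^2$, a missed set from a collection of cost $\kappa$ is unlikely to have $\mu_0$-probability much larger than $\kappa$. This is the Occam bound of \citet{BEHW1987}.

Rules can be run one after another. Suppose that the output of a first rule determines a second rule, and list the unions of their sets in lexicographic order. Since the second rule ends with the empty set, the first missed union is formed by the two sets that the rules return. Hence any procedure making a bounded number of calls to rules, each determined by the earlier outputs, is itself a rule. Costs add in the following sense. Suppose that every call occupies one of finitely many slots, that each slot is used at most once, and that a call in slot $j$ always has cost at most $\kappa_j$. Then the procedure has cost at most $\sum_j\kappa_j$.

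A \emph{batch} of size $q$ is an interval $Q\subseteq[0,1]$ of length $q$. It contains the observations with $U_{i,0}\in Q$. A rule \emph{works on} the batch if all its sets lie in $\{u_0\in Q\}$. In Propositions~\ref{p1} and~\ref{p2}, the sets, densities and numbers $a_j$ given as inputs may be functions of the observations outside the batch. None of the rules below depends on $n$ or on $f_0$.

\begin{proposition}\label{p1}
There is a universal constant $C_1$ such that the following holds. Let $b\geq1$ and $0<\tau\leq m\wedge1$, let $D\subseteq\X$, and consider a batch of size $q$, where
\begin{equation}\label{eq:size}
qk^2\tau^2\geq C_1mb,\qquad |n/k^2-1|\leq\tau/(C_1m).
\end{equation}
\begin{itemize}
\item[(i)] \emph{(Search.)} Let at most $e^b$ sets $A_j\subseteq D$, real numbers $a_j$ and a sign $\sigma\in\{-1,1\}$ be given. There is a rule working on the batch, of cost $\lesssim bm/(k^2\tau)$, whose output is an index $j$ or ``none''. We call $j$ correct if $\sigma(P_0(A_j)-a_j)\geq\tau$, and ``none'' correct if $\sigma(P_0(A_j)-a_j)\leq2\tau$ for all $j$. For $\sigma=-1$, only the last item has the output ``none''.
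\item[(ii)] \emph{(Local fit.)} Let $V$ be a non-empty set of at most $e^b$ densities. There is a rule working on the batch, of cost at most $q+b/k^2$, with output $\tilde f\in V$. We call $\tilde f$ correct if $\int_D|\tilde f-f|\dl\leq4(\nm{f-f_0}+\tau)$ for all $f\in V$.
\end{itemize}
The rules can be chosen so that the event that $P_0(D)\leq m$ and the output is incorrect has probability $\lesssim e^{-b}$.
\end{proposition}

Part (i) explains the role of the $L^1$-metric. Searching among $e^b$ sets with tolerance $\tau$ costs about $b/(n\tau)$, which equals $\tau$ at the statistical accuracy $\tau=(b/n)^{1/2}$. The same balance governs the exponential mechanism and the sparse vector technique in differential privacy \citep{DR2014}, as well as private hypothesis selection \citep{BKSW2019}. At this accuracy we can afford only a bounded number of searches over the whole space, although searches inside sets of small probability are cheaper.

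The next result shows that this budget is enough to halve the error of any pilot density $g$. The proof learns the level sets of $f_0/g$ by increasing their excess masses \citep{MS1991}. Its corrections resemble those of the multicalibration algorithm of \citet{HKRR2018}.

\begin{proposition}\label{p2}
Let $\alpha=2^{-8}$. There is a universal constant $C_2$ such that the following holds. Let $g$ be a density, $0<R\leq2$, $b\geq1$, and let $V$ be a non-empty set of at most $e^b$ densities. Consider a batch of size $q$, where
\[
qk^2R^2\geq C_2b,\qquad |n/k^2-1|\leq R/C_2.
\]
There is a rule working on the batch, of cost $\lesssim b/(k^2R)$ and with output $h\in V$, such that the event
\[
\nm{g-f_0}\leq R,\qquad d(f_0,V)\leq2\alpha R,\qquad\nm{h-f_0}>R/2
\]
has probability $\lesssim e^{-b}$.
\end{proposition}

Iterating Proposition~\ref{p2} gives an estimator for one model. We cannot run it for all models and then choose among them, because the set returned by every call remains in the final zero set. Instead, a larger model is used only if a test rejects the current estimate. A test that does not reject returns the empty set and costs nothing.

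\begin{proposition}\label{p3}
Let $\delta_s=2^s/k$, where $s$ ranges over the integers $s\geq0$ with $\delta_s\leq1/2$. Let $\M_0\subseteq\M_1\subseteq\cdots$ be sets of densities with $H(\delta_s,\M_s)\leq4^s$. There is a rule, whose outputs are densities, with the following property. For every $f_0$, $s$ and $n$ with $|n/k^2-1|\leq\delta_s$, the returned item $(S,h)$ satisfies
\[
\nm{h-f_0}+\mu_0(S)\lesssim d(f_0,\M_s)+\delta_s,
\]
except on an event of probability $\lesssim e^{-2^s}$.
\end{proposition}

It remains to find $k$. Among $\lceil e^k\rceil$ independent sets of probability $1-e^{-1/k}$, the expected number of missed sets is about $e^{k-n/k}$. The first $k$ for which one of them is missed is therefore $\sqrt n+O_P(1)$. In this way a fixed prior can read off the sample size at a cost of order $n^{-1/2}$. The details are in \ref{app:D}.

\section{Final remarks}\label{sec:3}

Theorem~\ref{th:main} shows that, as far as $L^1$ entropy rates are concerned, nothing is lost by insisting on Bayes' formula with a fixed prior. It does not provide a method for practical use. The constants are large, the prior cannot realistically be computed, and the posterior is nearly a point mass, so it does not quantify uncertainty. The exact zeros are essential to our proof. We do not know whether the theorem holds for priors on strictly positive densities, or for priors supported on the classes themselves.

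Three further restrictions should be kept in mind. First, the entropy rate is an upper bound on the minimax rate and is not sharp for every class. We do not claim that a posterior can match every estimator. Second, atomlessness and the sets $\K_n$ are used to simulate the labels, so \eqref{eq:main} is not asserted uniformly over all densities. Third, a zero set of probability $\delta$ costs $\delta$ in $L^1$ but $\sqrt\delta$ in Hellinger distance. Our argument therefore leaves open whether Hellinger metric entropy alone guarantees the existence of a posterior with the corresponding Hellinger rate.

\appendix

\section{Proof of Proposition \ref{p1}}\label{app:A}

\begin{proof}[\bf Proof]
Let $Q$ be the batch and put $\nu=qk^2$. Let $N(A)$ be the number of observations in the batch with $X_i\in A$, and let $\tilde P(A)=N(A)/\nu$.

\emph{Sampling error.} Consider at most $e^{3b}$ sets $A$, determined by the observations outside the batch. We claim that, with probability at least $1-4e^{-b}$, all those with $P_0(A)\leq m$ satisfy
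\begin{equation}\label{eq:samp}
|\tilde P(A)-P_0(A)|\leq\tau/20.
\end{equation}
By Bernstein's inequality, a binomial variable with mean $v$ deviates from it by more than $\sqrt{2vy}+y$ with probability at most $2e^{-y}$. Condition \eqref{eq:size} gives $n\leq2k^2$ and $\nu\geq C_1b$. So, except with probability $2e^{-b}$, we have $|N(\X)-nq|\leq3\sqrt{\nu b}$ and $N(\X)\leq3\nu$. Given the indices in the batch and the observations outside it, $N(A)$ is binomial with parameters $N(\X)$ and $P_0(A)$. Take $y=4b$ and use $P_0(A)\leq m\wedge\sqrt m$. Except with further probability $2e^{-b}$, the left side of \eqref{eq:samp} is at most
\[
\sqrt{\frac{24mb}{\nu}}+\frac{4b}{\nu}+3\sqrt{\frac{mb}{\nu}}+m\Big|\frac n{k^2}-1\Big|\leq\Big(\frac{8}{\sqrt{C_1}}+\frac5{C_1}\Big)\tau.
\]
This proves the claim for large $C_1$. We apply it to $D$, $A_j$ and $D\setminus A_j$ in part (i), and to the sets $D\cap\{f>f'\}$, $f,f'\in V$, in part (ii). From now on we assume that $P_0(D)\leq m$ and that \eqref{eq:samp} holds for these sets.

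\emph{Gates.} Put $p=40b/(\nu\tau)$. For $A\subseteq\X$ and $c\geq0$, the gate $(A,c)$ is the list of sets
\[
\{(x,u):\ x\in A,\ u_0\in Q,\ u_t\leq1-e^{-p}\},
\]
where $t$ ranges over $\lceil e^{b+40bc/\tau}\rceil$ distinct positive integers. For $c<0$ the list is empty. The gate \emph{opens} if one of its sets is missed. Condition on all the variables except the label coordinates $U_{i,t}$ that the gate uses within the batch. The sets are then missed independently, each with probability $e^{-40b\tilde P(A)/\tau}$. Therefore
\begin{equation}\label{eq:gate}
\mathrm{P}(\text{opens})\leq2e^{b-40b(\tilde P(A)-c)/\tau},\qquad
\mathrm{P}(\text{does not open})\leq\exp(-e^b)\leq e^{-2b}\ \ \text{if }\tilde P(A)\leq c.
\end{equation}

\emph{Part (i), $\sigma=-1$.} Let $c_j=(a_j-3\tau/2)\wedge2m$. List the sets of the gates $(A_j,c_j)$, with output $j$, and end with the empty set and output ``none''. There are at most $1+2e^{2b+80bm/\tau}$ items, which gives the cost. By \eqref{eq:gate}, except with probability $e^{-b}$, every gate with $\tilde P(A_j)\leq c_j$ opens and no gate with $\tilde P(A_j)>c_j+\tau/10$ does. In that case an output $j$ satisfies
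\[
a_j-P_0(A_j)\geq1.35\,\tau.
\]
If the output is ``none'', then $c_j<\tilde P(A_j)\leq2m$ for all $j$. Thus $c_j=a_j-3\tau/2$ and
\[
a_j-P_0(A_j)\leq1.55\,\tau\quad\text{for all }j.
\]

\emph{Part (i), $\sigma=1$.} We first estimate $P_0(D)$. List the gates $(D,l\tau/10)$, with output $l\tau/10$, in the order $l=0,\ldots,\lceil20m/\tau\rceil$, and end with $(\emptyset,0)$. This rule has cost $\lesssim bm/(k^2\tau)$. The gates with threshold below $\tilde P(D)-\tau/10$ open with total probability at most $\sum_{l\geq1}2e^{b-4bl}\lesssim e^{-b}$. The first gate with threshold at least $\tilde P(D)$ opens except with probability $e^{-2b}$. Outside these events, the output $\pi$ satisfies $|\pi-P_0(D)|\leq0.15\,\tau$.

Next apply the rule for $\sigma=-1$ to the sets $D\setminus A_j$ and the numbers $\pi-a_j$, using label coordinates not involved in the first rule. The quantity $(\pi-a_j)-P_0(D\setminus A_j)$ differs from $P_0(A_j)-a_j$ by at most $0.15\,\tau$. By the last two displays, the output is correct.

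\emph{Part (ii).} Cut $D$ into the atoms generated by the sets $D\cap\{f>f'\}$, and cut $Q$ into $\lceil4k^4e^b\rceil$ equal intervals. Call a \emph{cell} any set $\{x\in A,\ u_0\in I\}$, with $A$ an atom and $I$ one of the intervals. List all families of cells in order of increasing cardinality, and associate with each family the union of the cells that do not belong to it. The last set is empty, and the first missed set corresponds to the family of occupied cells.

Except with probability $e^{-b}$, no interval contains two observations. Counting occupied cells then gives $\tilde P(A)$ for every $A=D\cap\{f>f'\}$. Following \citet{Y1985}, let the output $\tilde f$ minimize $\max_A|f[A]-\tilde P(A)|$ over $f\in V$, with $\tilde P$ computed from the cell counts. For $f\in V$ and each of these sets,
\[
|\tilde f[A]-f[A]|\leq2\max_{A'}|f[A']-\tilde P(A')|\leq2(\nm{f-f_0}+\tau).
\]
Adding the inequalities for $D\cap\{\tilde f>f\}$ and $D\cap\{f>\tilde f\}$ proves correctness. For the cost, take $S'=\emptyset$ and $S''=S\subseteq\{u_0\in Q\}$, and note that there are at most $e^b$ outputs.
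\end{proof}

\section{Proof of Proposition \ref{p2}}\label{app:B}

\begin{proof}[\bf Proof]
Fix a sign $\sigma$ and write $\psi_f=\sigma(f-g)$ and $\psi_0=\sigma(f_0-g)$. We describe a procedure that estimates the positive part of $\psi_0$. It will be run once for each sign. Set
\[
\eta_\ell=\alpha R(1+\alpha)^\ell\quad(\ell\geq0),\qquad
\tau_\ell=\frac{\alpha R}{\ell^2},\qquad
m_\ell=\frac{3R}{\eta_{\ell-1}}=\frac3\alpha(1+\alpha)^{1-\ell}\quad(\ell\geq1).
\]
Let $L$ be the first index with $\eta_L\geq1$. Then $L\geq2$, $\eta_L\leq2$ and $\tau_\ell\leq m_\ell\wedge1$ for $\ell\leq L$.

\emph{The procedure.} Its state is a partition $D_0,\ldots,D_L$ of $\X$, initially with $D_0=\X$. Write $G_\ell=D_\ell\cup\cdots\cup D_L$. A \emph{scan} visits the levels $\ell=L,L-1,\ldots,1$ in this order. At level $\ell$ it performs two searches over $f\in V$.
\begin{itemize}
\item[(1)] Search for a set $A=D_{\ell-1}\cap\{\psi_f>\eta_\ell g\}$ with $\int_A(\psi_0-\eta_\ell g)\dl\geq\tau_\ell$. If one is returned, move it to $D_\ell$.
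\item[(2)] Search for a set $A=D_\ell\cap\{\psi_f<\eta_\ell g\}$ with $\int_A(\eta_\ell g-\psi_0)\dl\geq\tau_\ell$. If one is returned, move it to $D_{\ell-1}$.
\end{itemize}
Since $\int_A(\psi_0-\eta_\ell g)\dl=\sigma\{P_0(A)-(1+\sigma\eta_\ell)g[A]\}$, both are instances of Proposition~\ref{p1}(i). We use it with $D=G_{\ell-1}$ and with $(\ell b,\tau_\ell,m_\ell)$ in place of $(b,\tau,m)$.

After any move a new scan begins. If a move would bring the number of moves at some level $\ell$ above $\ell^2/\alpha$, the procedure is aborted, with output $v_\sigma=0$. Otherwise it stops after a complete scan without a move. It then applies Proposition~\ref{p1}(ii) to $D=D_L$, with parameters $(b,\alpha R,3R)$, obtains $\tilde f$, and outputs
\[
v_\sigma=\sum_{\ell=1}^{L-1}\eta_\ell g\,\mathds{1}_{D_\ell}+(\psi_{\tilde f})_+\mathds{1}_{D_L}.
\]
When both signs have been treated, $h$ is an element of $V$ closest to $g+v_1-v_{-1}$.

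\emph{Batches and cost.} A scan that reaches level $\ell$ either ends with a move at a level at most $\ell$ or is the last scan. So at most $1+\sum_{j\leq\ell}j^2/\alpha\leq2\ell^3/\alpha$ scans reach level $\ell$, and at most $4\ell^3/\alpha$ searches are made there. Reserve for each of these searches its own sub-batch, of size $\alpha q/(32\ell^5)$. Together they occupy less than $q/4$ for each sign. Reserve for each local fit a sub-batch of size $3C_1b/(\alpha^2k^2R)$, which is at most $q/4$ for large $C_2$. Since $\sup_\ell\ell^{10}m_\ell$ is a finite universal constant, \eqref{eq:size} holds for all calls if $C_2$ is large enough. The total cost is
\[
\lesssim\sum_{\ell\geq1}\ell^3\,\frac{\ell b\,m_\ell}{k^2\tau_\ell}+\frac b{k^2R}\lesssim\frac b{k^2R}.
\]
The inputs of each call are determined by observations outside its sub-batch. Hence the exceptional events of Proposition~\ref{p1} have total probability $\lesssim\sum_\ell\ell^3e^{-\ell b}\lesssim e^{-b}$. Assume that none of them occurs, that $\nm{g-f_0}\leq R$, and that some $f_*\in V$ has $\nm{f_*-f_0}\leq2\alpha R$.

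\emph{All outputs are correct.} For $1\leq\ell\leq L$ consider the excess mass
\[
\Phi_\ell=\int_{G_\ell}(\psi_0-\eta_\ell g)\dl.
\]
It is initially zero and never exceeds $R$. A move at level $\ell$ changes $G_\ell$ and no other $G_j$. If the search was correct, the move increases $\Phi_\ell$ by at least $\tau_\ell$. As long as all outputs have been correct, we thus have $\Phi_\ell\geq0$, whence
\[
g[G_\ell]\leq R/\eta_\ell,\qquad P_0(G_\ell)\leq g[G_\ell]+R\leq3R/\eta_\ell.
\]
Together with $m_1\geq1$, this gives $P_0(G_{\ell-1})\leq m_\ell$ for all $\ell\leq L$, and $P_0(D_L)\leq3R$. The next call therefore satisfies its condition on $P_0(D)$, and its output is correct too. By induction all outputs are correct. There are at most $R/\tau_\ell=\ell^2/\alpha$ moves at level $\ell$, so the procedure is not aborted.

\emph{The error.} Put $\psi=\psi_{f_*}$ and $\zeta=|f_*-f_0|$. All searches of the last scan returned ``none''. Applied to $f_*$, this gives, for $1\leq\ell\leq L$,
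\begin{equation}\label{eq:cal}
\int_{D_{\ell-1}}(\psi-\eta_\ell g)_+\dl\leq2\tau_\ell+\zeta[D_{\ell-1}],\qquad
\int_{D_\ell}(\eta_\ell g-\psi)_+\dl\leq2\tau_\ell+\zeta[D_\ell].
\end{equation}
On $D_0$ we use $\psi_+\leq(\psi-\eta_1g)_++\eta_1g$. On $D_\ell$, $1\leq\ell<L$, we use
\[
|\psi_+-\eta_\ell g|\leq(\psi-\eta_{\ell+1}g)_++(\eta_\ell g-\psi)_++\alpha\psi_+,
\]
which is checked separately for $\psi\geq\eta_\ell g$ and $\psi<\eta_\ell g$. The sets $D_\ell$ are disjoint, so the terms involving $\zeta$ in \eqref{eq:cal} add up to at most $2\nm{\zeta}$, however large $L$ is. On $D_L$ we use the correctness of $\tilde f$. Since $\eta_1\leq2\alpha R$, $\nm{\psi}\leq2R$ and $\nm{\zeta}\leq2\alpha R$,
\[
\nm{\psi_+-v_\sigma}\leq\eta_1+\alpha\nm{\psi}+4\sum_{\ell\geq1}\tau_\ell+2\nm{\zeta}+4(\nm{\zeta}+\alpha R)\leq27\alpha R.
\]
Adding the bounds for the two signs yields $\nm{g+v_1-v_{-1}-f_*}\leq54\alpha R$. Hence $\nm{h-f_*}\leq108\alpha R$ and $\nm{h-f_0}\leq110\alpha R<R/2$.
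\end{proof}

\section{Proof of Proposition \ref{p3}}\label{app:C}

\begin{proof}[\bf Proof]
Throughout, $R$ ranges over $2,1,1/2,\ldots$, and $b_{s,R}=9\cdot4^s(R/\delta_s)^{1/2}$. Since $k^2\delta_s^2=4^s$,
\begin{equation}\label{eq:sums}
\sum_{R\geq\delta_s}\frac{b_{s,R}}{k^2R}\lesssim\delta_s,\qquad\sum_{R\geq\delta_s}e^{-b_{s,R}}\lesssim e^{-4^s}.
\end{equation}
The universal constants $C_3,\ldots,C_6$ are chosen large, in this order.

\emph{An estimator for $\M_s$.} Start from $g\equiv1$ and go through the values $R\geq C_3\delta_s$ in decreasing order. At stage $R$, let $V$ be an $\alpha R$-net of $\M_s\cap\mathbb{B}(g,2R)$ as in \eqref{eq:net}, so that $\log|V|\leq9\cdot4^s$. If $V$ is empty, keep $g$. Otherwise replace $g$ with the output of Proposition~\ref{p2}, used with $b=b_{s,R}$ on a batch of size $\delta_s/R$. For large $C_3$, the conditions of that proposition hold whenever $|n/k^2-1|\leq\delta_s$, and the batches of the different stages fit disjointly in $[0,1/2]$. Call the final output $h_s$. By \eqref{eq:sums}, this rule has cost $\lesssim\delta_s$ and its exceptional events have total probability $\lesssim e^{-4^s}$.

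Assume that none of them occurs. Let $R_*$ be the largest value of $R$ such that $\alpha R\leq d(f_0,\M_s)$ or $R<C_3\delta_s$. Suppose that $R>R_*$ and $\nm{g-f_0}\leq R$. Some element of $\M_s$ is within $\alpha R$ of $f_0$, and it lies in $\mathbb{B}(g,2R)$. So $d(f_0,V)\leq2\alpha R$ and the new error is at most $R/2$. By induction, the error is at most $R_*$ once the stages $R>R_*$ are completed. Each later stage moves $g$ by at most $2R$. Therefore
\begin{equation}\label{eq:hs}
\nm{h_s-f_0}\leq5R_*\leq C_4\{d(f_0,\M_s)+\delta_s\}.
\end{equation}

\emph{A test of a density $g$ against $\M_s$.} For each $R\geq C_5\delta_s$, let $V_R$ be an $R/8$-net of $\M_s\cap\mathbb{B}(g,2R)$ as in \eqref{eq:net}. Apply Proposition~\ref{p1}(i) on the batch $(1/2,1]$, with
\[
\sigma=-1,\quad D=\X,\quad (b,\tau,m)=(b_{s,R},\,R/16,\,1),\quad A_f=\{f<g\},\quad a_f=g[A_f]\quad(f\in V_R).
\]
For large $C_5$, condition \eqref{eq:size} holds whenever $|n/k^2-1|\leq\delta_s$. The test \emph{rejects} if one of these searches returns an index. It has cost $\lesssim\delta_s$, and it returns the empty set if it does not reject. If $g$ is determined by the observations in $[0,1/2]$, all the searches are correct except with probability $\lesssim e^{-4^s}$. In that case,
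\begin{equation}\label{eq:test}
\begin{aligned}
\text{rejection}&\ \Longrightarrow\ \nm{g-f_0}\geq C_5\delta_s/8,\\
\text{no rejection}&\ \Longrightarrow\ \nm{g-f_0}\leq3d(f_0,\M_s)+2C_5\delta_s.
\end{aligned}
\end{equation}
The first implication follows from $\nm{g-f_0}\geq2(g[A_f]-P_0(A_f))$. For the second, note that without rejection every $f\in V_R$ satisfies
\[
\nm{g-f}=2(g[A_f]-f[A_f])\leq R/4+\nm{f-f_0}.
\]
Let $f'\in\M_s$ have $\nm{f'-g}>2C_5\delta_s$. Choose $R$ with $R<\nm{f'-g}\leq2R$, and $f\in V_R$ within $R/8$ of $f'$. Then $\nm{f'-g}\leq R/2+\nm{f'-f_0}$, so that $\nm{f'-g}\leq2\nm{f'-f_0}$. Thus $\nm{g-f_0}\leq3\nm{f'-f_0}+2C_5\delta_s$ for every $f'\in\M_s$.

\emph{The rule.} Start from $g\equiv1$. For $r=0,1,\ldots$, as long as $\delta_r\leq1/2$, test $g$ against $\M_r$. If the test rejects, run the estimator for $\M_r$ and replace $g$ with $h_r$. The output $h$ is the final $g$. Let $\hat r$ be the last index at which a rejection occurs, with $\hat r=0$ if there is none.

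Fix $f_0$, $s$ and $n$ as in the statement. Whether or not it is called, each $h_r$ is a well-defined function of the observations in $[0,1/2]$. The density tested at index $r$ is one of $1,h_0,\ldots,h_{r-1}$. Hence \eqref{eq:hs} and \eqref{eq:test} hold at all indices $r\geq s$, except with probability $\lesssim\sum_{r\geq s}(r+2)e^{-4^r}\lesssim e^{-2^s}$.

On this event put $\rho=C_6\{d(f_0,\M_s)+\delta_s\}$. Whatever happened at earlier indices, the error after index $s$ is at most $\rho$. Suppose that the error is at most $\rho$ and that a rejection occurs at $r>s$. Then $\delta_r\leq8\rho/C_5$. Since $\M_s\subseteq\M_r$, the new error is at most
\[
C_4\,d(f_0,\M_s)+8C_4\rho/C_5\leq\rho,
\]
provided that $C_5\geq16C_4$ and $C_6\geq2C_4$. We conclude that $\nm{h-f_0}\leq\rho$ and $\delta_{\hat r}\leq\rho$.

\emph{The returned set.} For an item with $\hat r\leq r$, the calls at indices above $r$ contribute empty sets and do not change the output. These items therefore form a collection of cost at most $C_7\delta_r$, with $C_7$ universal. Their parts $S'$ take at most $\exp(C_7k^2\delta_r)$ values. Since $n\geq k^2/2$, a fixed set with $\mu_0(S')>2(C_7+1)\delta_r$ is missed with probability at most $\exp\{-(C_7+1)k^2\delta_r\}$. Take a union bound over these sets and over $r$. Except with probability $\sum_re^{-k2^r}\lesssim e^{-k}\leq e^{-2^s}$, the returned set satisfies $\mu_0(S)\leq(3C_7+2)\delta_{\hat r}\lesssim\rho$.
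\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{app:D}

\begin{proof}[\bf Proof]
For $k\geq2$ let $\gamma_k=e^{-2k}$ and $\K'_k=\bigcup_{n\leq e^{12k}}\K_n$. These sets are totally bounded and increase with $k$.

We use the following device. For a finite partition of $\X$, let $\bar f$ be obtained by averaging $f$ over each cell. If $\K$ is totally bounded and $\gamma>0$, there is a finite partition such that $\nm{f-\bar f}\leq\gamma$ for all $f\in\K$, for this partition and all its refinements. Indeed, it suffices that a finite $\gamma/2$-net of simple functions be constant on the cells. Since $\lambda$ is atomless, every cell can then be cut into pieces in the same prescribed proportions. Under $\bar f$, the cell and the index of the piece are independent.

\emph{Auxiliary sets.} For $j\geq k$, the device gives a set whose probability under every $f\in\K'_j$ lies between $\gamma_k2^{-j-2}$ and $3\gamma_k2^{-j-2}$. Let $E_k$ be the union of these sets over $j\geq k$. Then
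\begin{equation}\label{eq:E}
f[E_k]\leq\gamma_k\quad(f\in\K'_k),\qquad f[E_k]\geq e^{-3j}/4\quad(f\in\K'_j,\ j\geq k).
\end{equation}

\emph{The $k$th block.} Let $\M_{k,s}$ be the union of all $\F_{i,\beta}$ such that $H(2^s/k,\F_{i,\beta})+\Delta_i\leq4^s$. These sets increase with $s$. For fixed $i$, any finite subset of the union of the qualifying classes lies in one of them, because they are nested. Consequently
\[
\exp H(2^s/k,\M_{k,s})\leq\sum_ie^{4^s-\Delta_i}\leq e^{4^s}.
\]
Take the rule of Proposition~\ref{p3} for these sets. Define also the \emph{clock sets}
\[
W_{k,l}=\{(x,u):\ u_l\leq1-e^{-1/k}\},\qquad 1\leq l\leq\lceil e^k\rceil.
\]

The sets of the rule and the clock sets are unions of products of cells from a finite partition of $\X$ and a finite partition of the label space. Refine the former so that $\nm{f-\bar f}\leq\gamma_k$ on $\K'_k$. Cut each of its cells into pieces in the proportions given by the probabilities of the label cells. Let $U^{(k)}(x)$ be a fixed point of the label cell corresponding to the piece that contains $x$. For $f_0\in\K'_k$, the law of the pair of cells containing $(X_1,U^{(k)}(X_1))$ is within $\gamma_k$, in total variation, of the law of the pair containing $Z_1$. Write $S^\circ=\{x:(x,U^{(k)}(x))\in S\}$. For the sets under consideration and $f_0\in\K'_k$, it follows that
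\begin{equation}\label{eq:transfer}
|P_0(S^\circ)-\mu_0(S)|\leq\gamma_k.
\end{equation}
Likewise, any event determined by which of these sets are missed has the same probability in the real and the auxiliary experiments, up to $n\gamma_k$.

The $k$th \emph{block} is the list of pairs $(E_k\cup W_{k,l}^\circ\cup S^\circ,\ h)$, where $(S,h)$ runs through the rule, in lexicographic order with $l$ first. Call the block \emph{alive} if one of its sets contains none of $X_1,\ldots,X_n$. This happens exactly when $E_k$ and some $W_{k,l}^\circ$ are missed. The first missed set of the block then involves the item that the rule returns.

\emph{The prior.} Concatenate the blocks $k=2,3,\ldots$ into one sequence $(S_t,h_t)_{t\geq1}$. If $t$ belongs to block $k$, choose a function $h'_t$, bounded away from zero and infinity, with $\nm{h'_t-h_t}\leq1/k$. Put
\[
p_t=\frac{h'_t\,\mathds{1}_{S_t^c}}{h'_t[S_t^c]}.
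\]
Choose a non-increasing sequence $\theta_t\in(0,1/2]$ such that $\theta_t\leq p_t\leq1/\theta_t$ outside $S_t$, and let
\[
\Pi\propto\sum_tw_t\,\delta_{p_t},\qquad w_t=\prod_{r\leq t}\theta_r^{3r},
\]
where $\delta_{p_t}$ is the point mass at $p_t$. Indices with $\lambda(S_t^c)=0$ are omitted from the sum. Almost surely their sets are not missed. The prior does not depend on $n$.

\emph{The first block alive.} Fix $n$, $f_0\in\K_n$ and $(i,\beta,\epsilon)$ satisfying \eqref{eq:ent}. We may assume that $100/\sqrt n\leq\epsilon\leq1/100$, since otherwise \eqref{eq:main} is trivial for large $C$. In particular $n\geq10^8$. Put $y=\sqrt n\,\epsilon/4$, so that $25\leq y\leq\sqrt n/400$. Let $j\geq2$ be the least integer with $n\leq e^{12j}$. Then $f_0\in\K'_k$ for $k\geq j$, and $j\leq\sqrt n/4$. We distinguish three ranges of $k$.

If $2\leq k<j$, then $n>e^{12(j-1)}\geq e^{6j}$. By \eqref{eq:E}, block $k$ is alive with probability at most $\exp(-ne^{-3j}/4)\leq e^{-\sqrt n/4}$.

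If $j\leq k\leq\sqrt n/4$, then \eqref{eq:transfer} gives $1-P_0(W_{k,l}^\circ)\leq e^{-1/k}+\gamma_k\leq e^{-1/(2k)}$. So block $k$ is alive with probability at most $2e^{k-n/(2k)}\leq2e^{-\sqrt n}$.

If $\sqrt n/4<k\leq2\sqrt n$, then $n\gam_k\leq ne^{-\sqrt n/2}$. This bounds both the probability that $E_k$ contains an observation and the error made in passing to the auxiliary experiment.

Summed over $k$, all these terms are $\lesssim e^{-\sqrt n/8}\leq e^{-y}$. In the auxiliary experiment, the clock sets of block $k$ are missed independently, each with probability $e^{-n/k}$. For $k<\sqrt n-y$, one of them is missed with probability at most
\[
2e^{k-n/k}\leq2e^{-2(\sqrt n-k)},
\]
and the sum of these bounds is $\lesssim e^{-y}$. For $k=\lfloor\sqrt n+y\rfloor$, none is missed with probability at most $\exp(-e^{k-n/k})\leq\exp(-e^{y-1})\leq e^{-y}$. Hence, except with probability $\lesssim e^{-y}$, some block is alive and the first such block $\hat k$ satisfies $|\hat k-\sqrt n|\leq y$.

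\emph{The first missed set.} Choose the integer $s$ with $2\sqrt n\,\epsilon\leq2^s<4\sqrt n\,\epsilon$. For every $k$ with $|k-\sqrt n|\leq y$,
\[
|n/k^2-1|\leq\epsilon\leq2^s/k\leq8\epsilon\leq1/2.
\]
Since $4^s\geq n\epsilon^2$, condition \eqref{eq:ent} gives $\F_{i,\beta}\subseteq\M_{k,s}$. Apply Proposition~\ref{p3} to each of these at most $2y+1$ values of $k$ and pass to the real experiment. The exceptional events have total probability $\lesssim(2y+1)(e^{-8y}+ne^{-\sqrt n/2})\lesssim e^{-y}$.

Let $T$ be the first index for which $S_T$ is missed. Outside all the exceptional events, \eqref{eq:E}, \eqref{eq:transfer} and $\gamma_{\hat k}\leq1/\hat k\leq\epsilon$ yield
\[
\nm{h'_T-f_0}+P_0(S_T)\lesssim d(f_0,\F_{i,\beta})+\epsilon.
\]
Normalizing a non-negative function at most doubles its distance to a density. Therefore
\begin{equation}\label{eq:pT}
\nm{p_T-f_0}\leq2\{\nm{h'_T-f_0}+P_0(S_T)\}\lesssim d(f_0,\F_{i,\beta})+\epsilon.
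\end{equation}

\emph{The posterior.} Block $\hat k-1$ has at least $e^{\hat k-1}\geq e^{\sqrt n/2}\geq n$ entries, so $T\geq n$. Every $p_t$ with $t<T$ has likelihood zero, while $p_T$ has likelihood at least $\theta_T^n$. For $t>T$,
\[
\frac{w_t\prod_{l=1}^np_t(X_l)}{w_T\prod_{l=1}^np_T(X_l)}\leq\theta_t^{3t}\,\theta_t^{-n}\,\theta_T^{-n}\leq\theta_t^{3t-2n}\leq2^{-t}.
\]
The posterior is thus well defined and gives mass at least $1-2^{-n}\geq1-e^{-y}$ to $p_T$. Together with \eqref{eq:pT}, this proves \eqref{eq:main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Baraud(2024)]{Ba2024}
Baraud, Y., 2024. From robust tests to Bayes-like posterior distributions. Probab. Theory Related Fields 188, 159--234.

\bibitem[Baraud and Birg\'e(2020)]{BB2020}
Baraud, Y., Birg\'e, L., 2020. Robust Bayes-like estimation: Rho-Bayes estimation. Ann. Statist. 48, 3699--3720.

\bibitem[Barron et~al.(1999)]{BSW1999}
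Barron, A., Schervish, M.J., Wasserman, L., 1999. The consistency of posterior distributions in nonparametric problems. Ann. Statist. 27, 536--561.

\bibitem[Birg\'e(1983)]{B1983}
Birg\'e, L., 1983. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. Z. Wahrsch. Verw. Gebiete 65, 181--237.

\bibitem[Birg\'e(1986)]{B1986}
Birg\'e, L., 1986. On estimating a density using Hellinger distance and some other strange facts. Probab. Theory Related Fields 71, 271--291.

\bibitem[Birg\'e(2006)]{B2006}
Birg\'e, L., 2006. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann. Inst. H. Poincar\'e Probab. Statist. 42, 273--325.

\bibitem[Birg\'e(2015)]{B2015}
Birg\'e, L., 2015. About the non-asymptotic behaviour of Bayes estimators. J. Statist. Plann. Inference 166, 67--77.

\bibitem[Blumer et~al.(1987)]{BEHW1987}
Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K., 1987. Occam's razor. Inform. Process. Lett. 24, 377--380.

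\bibitem[Bun et~al.(2019)]{BKSW2019}
Bun, M., Kamath, G., Steinke, T., Wu, Z.S., 2019. Private hypothesis selection. In: Advances in Neural Information Processing Systems 32.

\bibitem[Dwork and Roth(2014)]{DR2014}
Dwork, C., Roth, A., 2014. The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci. 9, 211--407.

\bibitem[Edmunds and Triebel(1996)]{ET1996}
Edmunds, D.E., Triebel, H., 1996. Function Spaces, Entropy Numbers, Differential Operators. Cambridge University Press.

\bibitem[Gao and Zhou(2016)]{GZ2016}
Gao, C., Zhou, H.H., 2016. Rate exact Bayesian adaptation with modified block priors. Ann. Statist. 44, 318--345.

\bibitem[Ghosal et~al.(2000)]{GGV2000}
Ghosal, S., Ghosh, J.K., van der Vaart, A.W., 2000. Convergence rates of posterior distributions. Ann. Statist. 28, 500--531.

\bibitem[Ghosal et~al.(2003)]{GLV2003}
Ghosal, S., Lember, J., van der Vaart, A.W., 2003. On Bayesian adaptation. Acta Appl. Math. 79, 165--175.

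\bibitem[Gold(1967)]{G1967}
Gold, E.M., 1967. Language identification in the limit. Inform. Control 10, 447--474.

\bibitem[H\'ebert-Johnson et~al.(2018)]{HKRR2018}
H\'ebert-Johnson, \'U., Kim, M.P., Reingold, O., Rothblum, G.N., 2018. Multicalibration: calibration for the (computationally-identifiable) masses. Proc. Mach. Learn. Res. 80, 1939--1948.

\bibitem[Hoffmann et~al.(2015)]{HRS2015}
Hoffmann, M., Rousseau, J., Schmidt-Hieber, J., 2015. On adaptive posterior concentration rates. Ann. Statist. 43, 2259--2295.

\bibitem[Kleijn(2021)]{K2021}
Kleijn, B.J.K., 2021. Frequentist validity of Bayesian limits. Ann. Statist. 49, 182--202.

\bibitem[Le~Cam(1973)]{LC1973}
Le Cam, L., 1973. Convergence of estimates under dimensionality restrictions. Ann. Statist. 1, 38--53.

\bibitem[Lember and van~der Vaart(2007)]{LV2007}
Lember, J., van der Vaart, A.W., 2007. On universal Bayesian adaptation. Statist. Decisions 25, 127--152.

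\bibitem[M\"uller and Sawitzki(1991)]{MS1991}
M\"uller, D.W., Sawitzki, G., 1991. Excess mass estimates and tests for multimodality. J. Amer. Statist. Assoc. 86, 738--746.

\bibitem[Ryabko(2018)]{R2018}
Ryabko, D., 2018. Finite-time optimality of Bayesian predictors. arXiv:1812.08292.

\bibitem[Schwartz(1965)]{Sch1965}
Schwartz, L., 1965. On Bayes procedures. Z. Wahrsch. Verw. Gebiete 4, 10--26.

\bibitem[Scricciolo(2015)]{S2015}
Scricciolo, C., 2015. Bayesian adaptation. J. Statist. Plann. Inference 166, 87--101. arXiv:1407.2219.

\bibitem[Shen and Wasserman(2001)]{SW2001}
Shen, X., Wasserman, L., 2001. Rates of convergence of posterior distributions. Ann. Statist. 29, 687--714.

\bibitem[Yang and Barron(1999)]{YB1999}
Yang, Y., Barron, A., 1999. Information-theoretic determination of minimax rates of convergence. Ann. Statist. 27, 1564--1599.

\bibitem[Yatracos(1985)]{Y1985}
Yatracos, Y.G., 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist. 13, 768--774.

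\end{thebibliography}

% Typographical correction: in Appendix D, third range of k, read $n\gamma_k$ for "n\gam_k".

\end{document}
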